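# On the merging of Bayes estimates, consistent or not

Claude

*Autonomous unpublished manuscript*

*Two Bayesians observe the same independent, identically distributed data. Suppose the log likelihood is identifiable, continuous in mean square, and has a square-integrable envelope on each compact set. Suppose too that the expected posteriors are tight. Then the two posteriors merge weakly, in probability, if and only if their expectations do. The priors are otherwise arbitrary, the model may be wrong, and there is no entropy condition. Under the corresponding local assumptions, the result holds on every local scale. All possible limits of the posterior are identified; on scales coarser than $n^{-1/2}$, each is a point mass at a monotone image of the Brownian bridge. For the variation distance there is a finite-sample bound, which needs a global envelope but no tightness.*

**1. Consistency and merging.** When do data bring two Bayesians into agreement? The usual answer goes through consistency: both posteriors approach the truth, so they approach each other. This paper gives an answer that remains valid when neither posterior settles down.

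An example will show what is involved. Let $X_1,X_2,\dots$ be standard bivariate normal. Two statisticians believe, wrongly, that the mean lies in the ring $1\le|\theta|\le2$. All points of the inner circle fit equally well. The first statistician has a uniform prior. Her posterior is usually concentrated near $\bar X/|\bar X|$, a point that is uniform on the circle and wanders forever. The second has some irregular prior, perhaps singular to the first.

If the two are to agree, the second estimate must also be asymptotically uniform on the circle. For estimates in general this is far from sufficient: consider $-\bar X/|\bar X|$. For Bayes estimates it is sufficient. Under the conditions of Section 2, agreement in distribution forces agreement on the sample in hand.

Here is some history. Blackwell and Dubins (1962) proved merging when one opinion is absolutely continuous with respect to another and the data follow the first. Diaconis and Freedman (1986a, Theorem A.1) showed that a posterior is consistent everywhere exactly when its owner merges weakly with every other Bayesian. They also produced a Bayes estimate of location that oscillates between two wrong values (1986b). Their merging theorem leaves open who agrees with whom in such a case.

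Berk (1966) showed that the posterior in a wrong model is eventually carried by the set of best-fitting parameters, and need not converge. Kleijn and van der Vaart (2006) gave rates of approach when this set is finite, under conditions on entropy and prior mass. For a recent account, and the difficulties caused by several best fits, see Mildner (2026). Among finitely many equally wrong models, the posterior typically picks one at random (Yang and Zhu, 2018). Similarly, the near-minimizers of an empirical risk over a Donsker class are close to one another (Caponnetto and Rakhlin, 2006). Merging for particular classes of priors is studied by Ghosh, Ghosal and Samanta (1994) and by Catalano and Lavenant (2023). The aim here is a necessary and sufficient condition for an arbitrary pair of priors.

Section 2 states the condition. Section 3 describes the possible limits of a posterior. Section 4 treats the variation distance and gives counterexamples. Proofs are in the appendices.

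**2. Merging as a frequency property.** Let $X_1,X_2,\dots$ be independent with common law $P$ on a standard Borel space $\mathcal X$. Expectations refer to this law, which need not belong to the model. Write $Pg=\int g\,dP$, and $\|g\|$ for the norm in $L^2(P)$. Let $\Theta$ be a complete separable metric space. To allow for local parameters, the likelihood of one observation may depend on the sample size:

$$f_n(x|\theta)=\exp\{r_n\ell_n(x|\theta)\},\qquad 0<r_n\le1,$$

with $\ell_n$ jointly measurable. Factors depending on $x$ alone may be dropped, so $f_n$ need not integrate to 1. The following conditions are in force except in Theorem 3 and Example 5.

- **(R1)** For each compact $K\subset\Theta$ there is an $F\in L^2(P)$ with $|\ell_n(x|\theta)|\le F(x)$ for all $n$, all $x$ and all $\theta\in K$.
- **(R2)** There is a continuous map $\theta\mapsto\ell_\theta$ into $L^2(P)$ such that $\|\ell_n(\cdot|\theta)-\ell_\theta\|\to0$ uniformly on compact sets.
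- **(R3)** The map $\theta\mapsto y_\theta=\ell_\theta-P\ell_\theta$ is one-to-one.

A prior $\mu^{(n)}$ is any $\sigma$-finite measure for which the posterior

$$\mu_n(d\theta)\ \propto\ \prod_{i\le n}f_n(X_i|\theta)\,\mu^{(n)}(d\theta)\tag{2.1}$$

is almost surely well defined. The *expected posterior* is $\bar\mu_n=E\mu_n$. This is the sampling distribution of one draw from the posterior. A second sequence of priors $\nu^{(n)}$ gives $\nu_n$ and $\bar\nu_n$. Let $d$ be the bounded Lipschitz distance between probabilities.

**THEOREM 1.** *Assume (R1)–(R3), and suppose $\{\bar\mu_n\}$ is tight. The following are equivalent.*

*(i) $d(\mu_n,\nu_n)\to0$ in probability.*

*(ii) $d(\bar\mu_n,\bar\nu_n)\to0$.*

*Suppose further that $\{\bar\nu_n\}$ is tight, that $\|y_\theta\|$ is uniformly integrable under both $\{\bar\mu_n\}$ and $\{\bar\nu_n\}$, and that $\liminf r_n\sqrt n>0$. Then (i) is also equivalent to*

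*(iii) the $d$-distance between the sampling distributions of the Bayes estimates $\int y\,d\mu_n$ and $\int y\,d\nu_n$ tends to 0.*

For compact $\Theta$, tightness and uniform integrability are automatic, so the theorem applies to all priors. Consistency in probability is the special case $\bar\mu_n\to\delta_\theta$.

EXAMPLE 1. Take a fixed model, with $r_n=1$. Conditions (R1) and (R2) hold if $\log f(\cdot|\theta)$ is continuous in $P$-probability and has square-integrable envelopes on compact sets. This covers the ring. It also covers the unsymmetrized Dirichlet model of Diaconis and Freedman (1986b), with any prior for the location and any continuous $P$. There the posterior of the location has the form (2.1), with a Cauchy likelihood.

EXAMPLE 2. Let $\Theta$ be the densities on $[0,1]$ with values between $1/2$ and $2$, in the $L^1$ metric, and let $P$ be equivalent to Lebesgue measure. Conditions (R1)–(R3) hold with $r_n=1$. The theorem applies to all priors on a compact subset of $\Theta$, however large its entropy.

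EXAMPLE 3. Let $p(x|\tau)$, $\tau\in\mathbb R^k$, be positive densities. Suppose $\log p$ is continuously differentiable in $\tau$, and that its gradient has a square-integrable envelope on each bounded set. Let $s$ be the gradient at $\tau_0$, with nonsingular covariance $I$. Take any $r_n\to0$, put $\tau=\tau_0+r_n\theta$, and divide by $p(x|\tau_0)$. Then (R1)–(R3) hold with $\ell_\theta=\theta\cdot s$.

So the theorem has content for consistent posteriors too. For instance, the weak form of the Bernstein–von Mises property can be read from a single sampling distribution.

**COROLLARY 1.** *In Example 3, let $P$ have density $p(\cdot|\tau_0)$, and let $r_n=n^{-1/2}$. Put $\Delta_n=I^{-1}n^{-1/2}\sum_{i\le n}(s(X_i)-Ps)$. For any sequence of priors,*

$$d\big(\mu_n,N(\Delta_n,I^{-1})\big)\to0\ \text{in probability}\quad\Longleftrightarrow\quad\bar\mu_n\to N(0,2I^{-1}).$$

*If $|\theta|$ is uniformly integrable under $\{\bar\mu_n\}$, both statements are equivalent to convergence in law of the posterior mean of $\theta$ to $N(0,I^{-1})$.*

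**3. The possible limits of a posterior.** Let $H$ be the space of functions of mean 0 in $L^2(P)$. Let $G_ng=n^{-1/2}\sum_{i\le n}(g(X_i)-Pg)$. Its limit is the Brownian bridge $G$, a centered Gaussian process with $EG(g)G(h)=\langle g,h\rangle$ for $g,h\in H$. Regard $G_n$ and $G$ as points of $\mathbb R^\infty$ through an orthonormal basis of $H$. No uniform central limit theorem is assumed. Fix a version of $G(y_\theta)$ that is jointly measurable in $(G,\theta)$.

For a finite-dimensional subspace $V\subset H$, let $G_V$ be the standard normal vector in $V$ with $\langle G_V,u\rangle=G(u)$ for $u\in V$. Call a random vector in $H$ *elementary* if it equals $\nabla\varphi(G_V)$ for some $V$ and some finite convex function $\varphi$ on $V$. Call it *monotone* if it is a limit in probability, in the norm of $H$, of elementary vectors.

**THEOREM 2.** *Assume (R1)–(R3). Suppose $r_n\sqrt n\to\beta\in[0,\infty]$ and $\bar\mu_n\to\rho$ weakly. Then $(G_n,\mu_n)$ converges in law to $(G,B)$, where $B$ is a function of $G$ that depends on the priors only through $\rho$.*

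*(a) Let $\beta<\infty$. There is a $\sigma$-finite measure $\lambda$, unique up to a constant factor, for which*

$$B[\lambda](d\theta)=e^{\beta G(y_\theta)}\lambda(d\theta)\Big/\int e^{\beta G(y_t)}\lambda(dt)$$

*is almost surely well defined and has expectation $\rho$. Then $B=B[\lambda]$.*

*(b) Let $\beta=\infty$. There is an almost surely unique $\Theta$-valued function $T$ of $G$ such that $T$ has law $\rho$ and $y_T$ is monotone. Then $B=\delta_T$.*

*(c) For each $\beta$, every probability $\rho$ on $\Theta$ arises from some sequence of priors.*

If $\beta=\infty$ and $\rho$ has finitely many atoms $t_k$, then $T$ picks the $t_k$ maximizing $G(y_{t_k})-w_k$. The constants $w_k$ are adjusted to give the right probabilities. On the ring, with $\rho$ uniform on the inner circle, $T=Z/|Z|$, where $Z$ is the limit of $\sqrt n\,\bar X$.

Here is the heuristic reason for the theorem. Among joint laws of data and parameter with marginals $P^n$ and $\bar\mu_n$, the Bayes law maximizes expected log likelihood minus mutual information. The prior acts only as a Lagrange multiplier. The random part of the log likelihood has size $r_n\sqrt n$. When this is large, the information term should drop out, leaving an optimal transport from $G$ to $\rho$.

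For the variational problem see Csiszár (1975), and for its small-noise limit see Léonard (2012). That route is not available here, because $\sup_\theta G(y_\theta)$ may be infinite even for compact $\Theta$. The proof instead extracts a convex function from the marginal likelihood, and uses a dimension-free inequality of Letrouit and Manole (2026) and Ruan (2026).

Part (c) lets the prior vary with $n$. One fixed prior can already produce many limits.

**PROPOSITION 1.** *Consider a fixed model satisfying (R1)–(R3), with $r_n=1$ and $\Theta$ compact. Suppose the set $\Theta^*$ of maximizers of $P\ell_\theta$ is nowhere dense. There is one proper prior for which every probability on $\Theta^*$ is a limit point of $\{\bar\mu_n\}$.*

**4. The variation distance, and some counterexamples.** Let $v(\alpha,\alpha')=\sup_A|\alpha(A)-\alpha'(A)|$. Diaconis and Freedman (1986a, Theorem 4) found that the derivative of the posterior with respect to the prior ordinarily has norm equal to the maximum likelihood divided by the marginal likelihood. This can grow exponentially with $n$. The dependence on the expected posterior is much milder.

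**THEOREM 3.** *Let $\Theta$ be any measurable space, and suppose $|\log f(x|\theta)|\le F(x)$ for all $x$ and $\theta$, with $F\in L^2(P)$. For any $n$ and any two priors, put $\varepsilon=v(\bar\mu_n,\bar\nu_n)$. Then*

$$E\,v(\mu_n,\nu_n)^2\le2\varepsilon+5\,(n\|F\|^2\varepsilon^2)^{1/3}.$$

Thus $\varepsilon=o(n^{-1/2})$ implies merging in variation, in any dimension. The remaining examples show that the hypotheses of Theorem 1 cannot simply be dropped.

EXAMPLE 4 (*tightness*). Let one observation be an infinite family of independent fair signs $(\xi_k,\xi_k')$. Let $\Theta=\{1,2,\dots\}\times[0,1]$ and $f(x|k,t)\propto\exp(\xi_k+t\xi'_k)$. Take uniform priors on $\{1,\dots,J\}\times\{0\}$ and on $\{1,\dots,J\}\times\{\delta\}$. By symmetry the expected posteriors equal the priors, so they are within $\delta$ of each other.

As $n\to\infty$, the posteriors select the indices maximizing $Z_k$ and $Z_k+\delta Z_k'$, where the $Z$'s are independent standard normals. For fixed $\delta>0$, the chance that these indices coincide tends to 0 as $J\to\infty$, because bivariate normal extremes are asymptotically independent (Sibuya, 1960). Now let $\delta\to0$ and $J\to\infty$ suitably slowly with $n$. Then (ii) holds and (i) fails.

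EXAMPLE 5 (*mean-square control*). Let $P$ be uniform on $[0,1]$. For $s=\pm1$ and $0\le t\le1/4$, let the density $f(x|s,t)$ be proportional to

$$\big(1+\tfrac s2\,\mathrm{sgn}(x-\tfrac12)\big)\exp(-1_{\{x<t\}}/t),$$

the last factor being 1 when $t=0$. The model is compact and continuous in variation, but (R1) and (R2) fail.

The uniform prior on $(\pm1,0)$ selects $s$ by majority vote. Give the second prior weights $1$ and $\exp(-n^{3/4})$ at $(1,t_n)$ and $(-1,0)$, where $t_n=(\log2)/n$. With probability tending to 1, it selects $s=1$ exactly when no observation falls below $t_n$. Both expected posteriors tend to the uniform law on $(\pm1,0)$, yet the two choices are asymptotically independent.

REMARKS. (1) Convergence in (i) cannot be made almost sure. In Example 5, keep only the points $(\pm1,0)$, and use prior odds $1:1$ and $2:1$. The vote is tied infinitely often, and at those times the posteriors equal the priors.

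(2) The theorem of Diaconis and Freedman is an almost sure statement and needs no likelihood. Theorem 1 assumes more about the model, and in return dispenses with consistency.

(3) Tightness is a real restriction on local scales. A nonparametric posterior, rescaled by its rate of contraction, is usually not tight.

## APPENDIX A

**The posterior as a function of its expectation.** The first lemma applies to any positive, jointly measurable likelihood and any law for the data. Let $\mu,\nu$ be $\sigma$-finite priors with posteriors $\mu_x,\nu_x$. Let $b(x)$ be the log of the ratio of the marginal likelihood of $\nu$ to that of $\mu$.

**LEMMA A.1.** *Let $\varepsilon=v(E\mu_X,E\nu_X)$. For real $c$ and $M>0$,*

$$E\big[v(\mu_X,\nu_X)^2;\ |b(X)-c|\le M\big]\le2(M+1)\varepsilon .$$

*In particular, $\varepsilon=0$ implies $\mu_X=\nu_X$ almost surely.*

PROOF. Let $k=\log(d\nu/d\mu)$, with values in $[-\infty,\infty]$, and put $D_x(t)=\nu_x(k>t)-\mu_x(k>t)$. Then $ED_X(t)\le\varepsilon$ for every $t$.

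Since $d\nu_x/d\mu_x=e^{k-b}$, the function $D_x$ is nonnegative, and $D_x(b)=v(\mu_x,\nu_x)$. For $t>b$,

$$D_x(b)-D_x(t)=\int_{b<k\le t}(1-e^{b-k})\,d\nu_x\le t-b.$$

The case $t<b$ is symmetric. So the integral of $D_x$ over $[b-1,b+1]$ is at least $v(\mu_x,\nu_x)^2$. Now integrate $ED_X(t)\le\varepsilon$ over $|t-c|\le M+1$. □

PROOF OF THEOREM 3. Deleting $X_i$ changes $b$ by at most $2F(X_i)$. By the inequality of Efron and Stein (1981), $\operatorname{Var}b\le\sigma^2=4n\|F\|^2$. Lemma A.1 with $c=Eb$ gives $Ev(\mu_n,\nu_n)^2\le2(M+1)\varepsilon+\sigma^2/M^2$. The infimum over $M$ is $2\varepsilon+3(\sigma^2\varepsilon^2)^{1/3}$. □

**LEMMA A.2.** *For each $n$, every finitely supported probability is the expected posterior of a proper prior with the same support.*

PROOF. This is the usual matrix-scaling argument. Let the probability put mass $p_k>0$ at $t_k$, and consider

$$w\mapsto E\log\sum_ke^{w_k}\prod_if_n(X_i|t_k)-\sum_kp_kw_k .$$

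This differentiable function is unchanged when a constant is added to all the $w_k$. By (R1), it is at least $(\min p_k)(\max w_k-\min w_k)$ minus a constant. So it has a minimum. Its gradient vanishes there, which says that prior weights proportional to $e^{w_k}$ give $\bar\mu_n\{t_k\}=p_k$. □

Finitely supported probabilities are weakly dense, so Theorem 2(c) follows.

PROOF OF PROPOSITION 1. Choose finitely supported $\rho_j$ having every probability on $\Theta^*$ as a limit point. By continuity and nowhere density, their atoms can be taken outside $\Theta^*$, with $P\ell_\theta$ larger at each atom of $\rho_j$ than at all earlier atoms.

The prior will be proportional to $\sum a_j\kappa_j$, where $\kappa_j$ is the probability on the atoms of $\rho_j$ supplied by Lemma A.2 at a time $n_j$. Suppose the earlier terms are chosen. By (R1), there is an $a_j\in(0,2^{-j})$ such that adding any measure of mass $a_j$ changes the expected posteriors at times $n_1,\dots,n_{j-1}$ by at most $2^{-j}$ in variation.

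By the law of large numbers, each new atom eventually has exponentially larger likelihood than each old one. So for $n_j>n_{j-1}$ large enough, the old atoms have expected posterior mass at most $2^{-j}$, whatever $\kappa_j$ may be. For the completed prior, $v(\bar\mu_{n_j},\rho_j)\le2^{1-j}$. □

## APPENDIX B

**Monotone vectors.** The object is to show that a monotone vector is determined by its law. In finite dimensions, existence and uniqueness of a convex gradient with a given law are due to Brenier (1991) and McCann (1995). Source measures carried by a Hilbert space are treated by González-Sanz, Hallin and Sen (2023). In infinite dimensions $G$ is not such a source, so dimension-free estimates are needed.

In the lemmas, $Z$ is a standard normal vector with law $\gamma$ in a Euclidean space, and all convex functions are finite. Write $W_2$ for the quadratic Wasserstein distance. The first lemma is due to Letrouit and Manole (2026) and Ruan (2026); a proof is included for completeness.

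**LEMMA B.1.** *Let $\varphi_0,\varphi_1$ be convex and Lipschitz, and let $\nabla\varphi_i(Z)$ have law $\sigma_i$. Then $\operatorname{Var}(\varphi_1(Z)-\varphi_0(Z))\le W_2(\sigma_0,\sigma_1)^2$.*

PROOF. Let $C(\alpha,\sigma)$ be the maximum of $E\langle U,Y\rangle$ over couplings of $\alpha$ and $\sigma$. Let $(Y_0,Y_1)$ attain $W=W_2(\sigma_0,\sigma_1)$. Put $U_t=(1-t)Y_0+tY_1+\delta Z'$, with $Z'$ an independent standard normal.

Let $\alpha$ have finite relative entropy $K(\alpha)$ with respect to $\gamma$, and let $T_t^\alpha$ be the Brenier map from the law of $U_t$ to $\alpha$. The function $t\mapsto C(\alpha,\operatorname{law}U_t)$ has at each $t$ a supporting line of slope $E\langle T_t^\alpha(U_t),Y_1-Y_0\rangle$. So it is convex, and is the integral of these slopes.

Let $\alpha_s$ be the law of $(1-s)T_t^\gamma(U_t)+sT_t^\alpha(U_t)$. Convexity along generalized geodesics (Ambrosio, Gigli and Savaré, 2008, Propositions 9.3.2 and 9.3.9) gives

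$$0\le K(\alpha_s)\le sK(\alpha)-\tfrac12s(1-s)\,E|T_t^\alpha(U_t)-T_t^\gamma(U_t)|^2 .$$

Letting $s\to0$, the last expectation is at most $2K(\alpha)$. Integrate the difference of the slopes for $\alpha$ and $\gamma$, and let $\delta\to0$:

$$[C(\alpha,\sigma_1)-C(\gamma,\sigma_1)]-[C(\alpha,\sigma_0)-C(\gamma,\sigma_0)]\le W\sqrt{2K(\alpha)}.\tag{B.1}$$

Take $\alpha$ to be the law of $Z+h\xi(Z)$, with $\xi$ a smooth vector field of compact support and $h\downarrow0$. The first bracket is at least $hE\langle\xi,\nabla\varphi_1\rangle$. By duality, the second is at most

$$E\varphi_0(Z+h\xi)-E\varphi_0(Z)=hE\langle\xi,\nabla\varphi_0\rangle+o(h).$$

Put $g(z)=\langle z,\xi(z)\rangle-\operatorname{div}\xi(z)$. Then $d\alpha/d\gamma=1+hg+O(h^2)$ uniformly, so $2K(\alpha)=h^2Eg^2+o(h^2)$. Integration by parts turns (B.1) into $E[g(\varphi_1-\varphi_0)]\le W(Eg^2)^{1/2}$. These $g$ are dense among functions of mean 0 in $L^2(\gamma)$, since a function orthogonal to all of them has distributional gradient 0. □

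For real random variables, put $\Delta(\xi,\xi')=E|\arctan\xi-\arctan\xi'|$. Below, $|u|\le1$ and $\partial_u\varphi=\langle u,\nabla\varphi\rangle$.

**LEMMA B.2.** *(a) Let $\varphi$ be convex and $h>0$. Suppose the random variables $\xi$ and $e\ge0$ satisfy $\varphi(Z\pm hu)\ge\varphi(Z)\pm h\xi-e$ for both signs. Then*

$$\Delta(\xi,\partial_u\varphi(Z))\le\pi h+E\min(e/h,\pi).$$

*(b) For convex $\varphi$ and $\psi$ with $\varphi(Z)-\psi(Z)$ square-integrable,*

$$\Delta(\partial_u\varphi(Z),\partial_u\psi(Z))\le10\,[\operatorname{Var}(\varphi(Z)-\psi(Z))]^{1/4}.$$

PROOF. (a) By convexity, $\xi$ is within $e/h$ of the interval from $\partial_u\varphi(Z-hu)$ to $\partial_u\varphi(Z+hu)$, and this interval contains $\partial_u\varphi(Z)$. The laws of $Z\pm hu$ are within $h$ in variation. So the image of the interval under $\arctan$ has expected length at most $\pi h$.

(b) Let $D=\varphi-\psi$, and let $D(Z)$ have standard deviation $s$. We may assume $0<s\le1$. Use (a) with $\xi=\partial_u\psi(Z)$ and $e=\sum_\pm|D(Z\pm hu)-D(Z)|$. For $h\le1$, the density of $Z\pm hu$ with respect to $\gamma$ has $L^2$ norm less than 2. Hence $Ee\le6s$. Take $h=\sqrt s$. □

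**LEMMA B.3.** *Let $\varphi_j,\psi_j$ be convex, in dimensions that may depend on $j$. Put $Y_j=\nabla\varphi_j(Z)$ and $Y_j'=\nabla\psi_j(Z)$. Suppose $|Y_j|$ and $|Y_j'|$ are tight, and the variation distance $\varepsilon_j$ between the laws of $Y_j$ and $Y_j'$ tends to 0. Then $\Delta(\langle u_j,Y_j\rangle,\langle u_j,Y_j'\rangle)\to0$ whenever $|u_j|\le1$.*

PROOF. Drop the subscript. Let $D=\varphi(Z)-\psi(Z)$, and use stars for convex conjugates. Put $k=\psi^*-\varphi^*$ where at least one term is finite, and $k=0$ elsewhere. Put

$$e=\psi(Z)+\psi^*(Y)-\langle Z,Y\rangle\in[0,\infty].$$

Fenchel's inequality gives $k(Y')\le D$ and $k(Y)=D+e$. So for every $t$,

$$\Pr(D\le t<D+e)\le\Pr(k(Y)>t)-\Pr(k(Y')>t)\le\varepsilon .$$

Integrating over $[c-M,c+M+1]$,

$$E[\min(e,1);\,|D-c|\le M]\le(2M+1)\varepsilon.\tag{B.2}$$

For large $R$, the function $\inf_w\{\varphi(w)+R|z-w|\}$ is finite and $R$-Lipschitz, and equals $\varphi(z)$ wherever $|\nabla\varphi(z)|\le R$. The same holds for $\psi$. By the Gaussian Poincaré inequality, there is a $c$ with

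$$\Pr(|D-c|>M)\le\Pr(|Y|>R)+\Pr(|Y'|>R)+4R^2/M^2 .$$

Together with (B.2) and tightness, this shows that $e_j\to0$ in probability. Finally, $\psi(z)\ge\psi(Z)+\langle z-Z,Y\rangle-e$ for all $z$. Apply Lemma B.2(a), letting $j\to\infty$ and then $h\to0$. □

**LEMMA B.4.** *Monotone vectors $Y,Y'$ with the same law are almost surely equal.*

PROOF. Fix a unit vector $u\in H$. Write $Y$ and $Y'$ as limits of $\nabla\varphi_j(G_{V_j})$ and $\nabla\psi_j(G_{V_j})$, using common subspaces $V_j$ that contain $u$. The laws of these gradients converge weakly to the same limit.

Project both laws radially onto the ball of radius $R_j$. If $R_j\to\infty$ slowly enough, the $W_2$ distance between the two projected laws tends to 0. Let $\tilde\varphi_j,\tilde\psi_j$ be their Brenier potentials on $V_j$; these are Lipschitz. Lemmas B.1 and B.2(b) give $\Delta(\partial_u\tilde\varphi_j,\partial_u\tilde\psi_j)\to0$.

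By tightness, the projection changes each law by $o(1)$ in variation. So Lemma B.3 applies to the pair $\varphi_j,\tilde\varphi_j$ and to the pair $\psi_j,\tilde\psi_j$. Hence $\langle u,Y\rangle=\langle u,Y'\rangle$ almost surely. Let $u$ run through a basis. □

## APPENDIX C

**Limits and merging of posteriors.** Put $\beta_n=r_n\sqrt n$. For a probability $\lambda$ on $\Theta$, let

$$\ell_n(x|\lambda)=r_n^{-1}\log\int f_n(x|\theta)\,\lambda(d\theta).$$

If $\Theta$ is compact with envelope $F$, then $|\ell_n(\cdot|\lambda)|\le F$.

**LEMMA C.1.** *Let $\Theta$ be compact and $\eta>0$.*

*(a) There is a Borel partition $C_1,\dots,C_J$ of $\Theta$, with points $t_k\in C_k$, such that $\|y_\theta-y_{t_k}\|\le\eta$ on $C_k$. For all large $n$, also $\|\ell_n(\cdot|\lambda)-\ell_{t_k}\|\le\eta$ whenever $\lambda(C_k)=1$.*

*(b) There is a finite partition of $\mathcal X$ into sets of positive probability whose conditional expectation operator $\Pi$ satisfies $\|y_\theta-\Pi y_\theta\|\le\eta$ for all $\theta$. For all large $n$, also $\|\ell_n(\cdot|\lambda)-\Pi\ell_n(\cdot|\lambda)\|\le\eta$ for all $\lambda$.*

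PROOF. Choose $M>0$ with $\|F1_{\{F>M\}}\|\le\eta/4$, and put $\eta'=e^{-2M}\eta/6$. Choose the cells so that $\|\ell_\theta-\ell_{t_k}\|\le\eta'$ on $C_k$, and choose $\Pi$ so that $\|\ell_{t_k}-\Pi\ell_{t_k}\|\le\eta'$ for each $k$. This gives both claims about $y$. Take $n$ so large that $\|\ell_n(\cdot|\theta)-\ell_\theta\|\le\eta'$ for all $\theta$.

For $\theta\in C_k$, let $b(x|\theta)$ be $\ell_{t_k}(x)$ in case (a), and $\Pi\ell_{t_k}(x)$ truncated at $\pm M$ in case (b). Put $b(x|\lambda)=r_n^{-1}\log\int e^{r_nb(x|\theta)}\lambda(d\theta)$. On $\{F\le M\}$, since $r_n\le1$,

$$|\ell_n(x|\lambda)-b(x|\lambda)|\le e^{2M}\int|\ell_n(x|\theta)-b(x|\theta)|\,\lambda(d\theta).$$

Elsewhere the left side is at most $2F$. Its norm is therefore at most $3e^{2M}\eta'+\eta/2=\eta$. In case (a), $b(\cdot|\lambda)=\ell_{t_k}$. In case (b), $b(\cdot|\lambda)$ is constant on the sets of the partition, and $\Pi$ gives the best approximation by such functions. □

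The next proposition is the main step.

**PROPOSITION C.1.** *Suppose $\beta_n\to\infty$. Let $\theta_n$ be a draw from $\mu_n$. If $(G_n,\theta_n)$ converges in law to $(G,\theta)$ along a subsequence, then $y_\theta$ is monotone.*

PROOF. The claim is that $E\min(\|y_\theta-Y\|,1)$ can be made arbitrarily small with $Y$ elementary. It concerns only the law of $(G,\theta)$, so we may pass freely to further subsequences.

By tightness, choose a compact $K$ with $\Pr(\theta_n\notin K)$ uniformly small. Restrict the priors to $K$. The new draw can be taken equal to $\theta_n$ whenever $\theta_n\in K$, so in any joint limit the two draws differ with small probability. It is therefore enough to treat compact $\Theta$.

Fix $\varepsilon>0$, and choose orthonormal $u_1,\dots,u_l\in H$ whose span is within $\varepsilon$ of every $y_\theta$. Then fix $\eta>0$. Take the partition $A_1,\dots,A_q$ of Lemma C.1(b), with $p_a=P(A_a)$. Let $V=\Pi H$.

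*Step 1. The marginal likelihood as a function of the counts.* Let $\omega=(X_{a,i})$ be an array of independent variables, with $X_{a,i}$ drawn from $P(\cdot|A_a)$. Let $N$ be an independent multinomial $(n,p)$ vector. For a vector of counts $m$, let $S(m)$ consist of the first $m_a$ entries in row $a$, for each $a$. Up to order, $S(N)$ is a sample of size $n$ from $P$; use it as the data. When $\sum m_a=n$, put

$$z(m)=\sum_a\frac{m_a-np_a}{p_a\sqrt n}\,1_{A_a}\in V .$$

Then $Z_n=z(N)$ satisfies $\langle Z_n,g\rangle=G_ng$ for $g\in V$. Fix counts $m^0$ with total $n$ and $|m_a^0-np_a|\le1$.

Take the cells of Lemma C.1(a), with accuracy $\delta_n$ in place of $\eta$. Let $\delta_n\to0$ so slowly that the lemma applies at time $n$, and that the number of cells satisfies $J_n=o(\sqrt n)$ and $\log J_n=o(\beta_n)$. Discard cells of prior mass 0. Put

$$L_k(m)=\beta_n^{-1}\log\int_{C_k}\prod_{x\in S(m)}f_n(x|\theta)\,\mu^{(n)}(d\theta),$$

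and define $L(m)$ in the same way with $\Theta$ in place of $C_k$. We claim that

$$\max_k\big|L_k(N)-L_k(m^0)-\langle Z_n,y_{t_k}\rangle\big|\to0\quad\text{in probability.}\tag{C.1}$$

Condition on $N=m$, with $\|z(m)\|\le R$. Starting from the coordinatewise minimum of $m$ and $m^0$, reach each of these vectors by adding one observation at a time. At most $R\sqrt n+q$ steps are needed in all.

Adding an observation $X$ from row $a$ increases $L_k$ by $n^{-1/2}\ell_n(X|\lambda)$. Here $\lambda$ is the current posterior on $C_k$, which is independent of $X$. The conditional mean of this increment is within $\delta_n(np_a)^{-1/2}$ of $n^{-1/2}P(\ell_{t_k}|A_a)$. Its conditional variance is at most $\|F\|^2/(np_a)$.

So $L_k(m)-L_k(m^0)$ equals $\langle z(m)-z(m^0),y_{t_k}\rangle$, plus a term bounded by $O(\delta_n)$, plus two martingale terms with second moments $O(n^{-1/2})$. The constants depend only on $R$, $F$ and the $p_a$. Since $J_n=o(\sqrt n)$, $z(m^0)\to0$, and $Z_n$ is tight, (C.1) follows.

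*Step 2. A random convex function.* For $z\in V$, let

$$\varphi_n(z)=\max_k\{L_k(m^0)+\langle z,y_{t_k}\rangle\}-c_n,$$

where the constant $c_n$ makes 0 a median of $\varphi_n(0)$. This function is convex and $\|F\|$-Lipschitz. It depends on $\omega$ only, so it is independent of $Z_n$. Since $0\le L-\max_kL_k\le(\log J_n)/\beta_n$, (C.1) gives

$$L(N)-c_n-\varphi_n(Z_n)\to0\quad\text{in probability.}\tag{C.2}$$

The cells with $L_k(N)<L(N)-t$ have total posterior probability at most $J_ne^{-\beta_nt}$. So the cell containing $\theta_n$ attains the maximum defining $\varphi_n(Z_n)$, up to an error $e_n$ that tends to 0 in probability. Therefore, for all $z\in V$,

$$\varphi_n(z)\ge\varphi_n(Z_n)+\langle z-Z_n,y_{\theta_n}\rangle-e_n-\delta_n\|z-Z_n\|.\tag{C.3}$$

*Step 3. The convex function is nearly nonrandom.* View $L(N)$ as a symmetric function of an ordinary sample $X_1,\dots,X_n$. It depends on $X_i$ only through the term $n^{-1/2}\ell_n(X_i|\lambda_i)$, where $\lambda_i$ is the posterior given the other observations. Apply the Efron–Stein inequality conditionally on which set $A_a$ contains each observation, and take expectations. For large $n$,

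$$E\operatorname{Var}(L(N)\mid N)\le\frac1n\sum_iE\|\ell_n(\cdot|\lambda_i)-\Pi\ell_n(\cdot|\lambda_i)\|^2\le\eta^2 .$$

Let $L'$ and $\varphi_n'$ be built from an independent copy of $\omega$. Then $E(L(N)-L'(N))^2\le2\eta^2$. By (C.2) and the Lipschitz bound, $\varphi_n(0)-\varphi_n'(0)$ is tight. By symmetrization, so is $\varphi_n(0)$.

By the Arzelà–Ascoli theorem, $(G_n,\theta_n,\varphi_n,\varphi_n')$ converges in law along a subsequence to some $(G,\theta,\varphi,\varphi')$, with locally uniform convergence for the functions. Put $Z=G_V$. Then $\varphi$, $\varphi'$ and $Z$ are independent, and $\varphi'$ has the law of $\varphi$. Moreover, $\varphi'$ is independent of $(G,\theta)$. By (C.3), $\Pi y_\theta$ is a subgradient of $\varphi$ at $Z$. Convex functions are differentiable almost everywhere, so this and Fatou's lemma give

$$\Pi y_\theta=\nabla\varphi(Z)\ \text{ a.s.},\qquad E(\varphi(Z)-\varphi'(Z))^2\le2\eta^2 .$$

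*Step 4. Conclusion.* Let $Y=\nabla\varphi'(Z)$. It has the law of $\Pi y_\theta$. So $\|Y\|\le\|F\|$, and $Y$ is within $\varepsilon+\eta$ of the span of the $u_i$. Apply Lemma B.2(b) conditionally on $(\varphi,\varphi')$, in the direction $\Pi u_i$. With Jensen's inequality, this gives

$$E|\langle u_i,\Pi y_\theta-Y\rangle|\le12(1+\|F\|^2)\sqrt\eta .$$

Consequently,

$$E\|y_\theta-Y\|\le2\varepsilon+\eta+l\big[\eta+12(1+\|F\|^2)\sqrt\eta\,\big].$$

Since $l$ was chosen before $\eta$, this is less than $3\varepsilon$ for small $\eta$. Since $\varphi'$ is independent of $(G,\theta)$, the same bound holds for some fixed value of $\varphi'$. For that value, $Y$ is elementary. □

PROOF OF THEOREM 2(b). The pairs $(G_n,\theta_n)$ are tight. In every limit, $\theta$ has law $\rho$ and $y_\theta$ is monotone. By Lemma B.4, $y_\theta$ is the same function of $G$ in all such limits, whatever the priors. The one-to-one continuous map $y$ has a Borel inverse on its image, so $\theta=T(G)$.

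Let $\theta_n'$ be a second draw from $\mu_n$, conditionally independent of the first. Every limit of $(G_n,\theta_n,\theta_n')$ is $(G,T,T)$. So the distance between the draws tends to 0 in probability, and hence so does $d(\mu_n,\delta_{\theta_n})$. □

PROOF OF THEOREM 2(a). Put $W_n(\theta)=\beta_nG_n\ell_n(\cdot|\theta)$. Absorb the nonrandom part of the likelihood into the prior, so that $\mu_n\propto e^{W_n}\kappa_n$ for a nonrandom measure $\kappa_n$.

First consider a compact set $K$ with envelope $F$. The event $E_n=\{\max_iF(X_i)\le\sqrt n\}$ has probability tending to 1. For $\theta\in K$, put $\xi=r_n(\ell_n(X_1|\theta)-P\ell_n(\cdot|\theta))$. This has mean 0 and variance $O(1/n)$, and is uniformly bounded when $F(X_1)\le\sqrt n$. By the Cauchy–Schwarz inequality, $E[|\xi|;F(X_1)>\sqrt n]=O(1/n)$. Hence $E[e^{2\xi};F(X_1)\le\sqrt n]\le1+O(1/n)$. It follows that, for $\theta,t\in K$,

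$$E[e^{2W_n(\theta)};E_n]\le C,\qquad E\big[|e^{W_n(\theta)}-e^{W_n(t)}|;E_n\big]\le C\|\ell_n(\cdot|\theta)-\ell_n(\cdot|t)\|.\tag{C.4}$$

The corresponding bounds hold for $\beta G(y_\theta)$.

Suppose finite measures $\alpha_n$ on $K$ converge weakly to $\alpha$. Divide $K$ into small cells with $\alpha$-null boundaries. By (C.4), replacing $W_n$ on each cell by its value at one point makes a small error. The finite-dimensional central limit theorem then shows that

$$e^{W_n}\alpha_n\to e^{\beta G(y)}\alpha\quad\text{in law},\tag{C.5}$$

jointly with $G_n$, and jointly for finitely many such sequences.

Now choose increasing compact sets $K_j$ with $\bar\mu_n(K_j)\ge1-2^{-j}$ for all $n$, and normalize so that $\kappa_n(K_1)=1$. For each $j$, $\kappa_n(K_j)$ is bounded. Indeed, $\int_{K_1}e^{W_n}d\kappa_n$ is tight by (C.4), while the $\kappa_n$-average of $e^{W_n}$ over $K_j$ is bounded away from 0 in probability, by Jensen's inequality. So $\kappa_n(K_j)\to\infty$ along a subsequence would force $\bar\mu_n(K_1)\to0$.

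Along a subsequence, then, the restriction of $\kappa_n$ to $K_j$ converges to a finite measure $\lambda_j$, for every $j$. The $\lambda_j$ increase to a measure $\lambda$. Let $M_j=\int e^{\beta G(y)}d\lambda_j$, and let $M=\lim M_j$. By (C.5), $\mu_n(K_i)/\mu_n(K_j)$ converges in law to $M_i/M_j$ for $i\le j$. Hence $E(M_i/M)\ge1-2^{-i}$. In particular, $M<\infty$ almost surely, and $\lambda$ is $\sigma$-finite.

By (C.5) again, $\mu_n(\cdot|K_i)$ converges to $B[\lambda_i]$, jointly with $G_n$. These two random measures are within $2^{-i}$, in expected variation distance, of $\mu_n$ and $B[\lambda]$ respectively. So $(G_n,\mu_n)$ converges to $(G,B[\lambda])$ along the subsequence, and $EB[\lambda]=\rho$.

Finally, apply Lemma A.1 with $G$ as the data. It shows that $\rho$ determines $B[\lambda]$, and therefore $\lambda$ up to a factor. So the whole sequence converges. □

PROOF OF THEOREM 1. Convexity of $d$ shows that (i) implies (ii). For the other implications it is enough to consider subsequences along which $\beta_n\to\beta$ and $\bar\mu_n\to\rho$.

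Under (ii), $\bar\nu_n\to\rho$ too. By Theorem 2, every limit of $(G_n,\mu_n,\nu_n)$ has the form $(G,B,B)$. This proves (i).

Now make the further assumptions, and suppose also that $\bar\nu_n$ converges. Then $(G_n,\mu_n,\nu_n)$ converges to some $(G,B,B')$. By uniform integrability, the Bayes estimates converge in law to $Y=\int y\,dB$ and $Y'=\int y\,dB'$. So (i) implies (iii).

Conversely, assume (iii), so that $Y$ and $Y'$ have the same law. Both are monotone. This is known if $\beta=\infty$. If $0<\beta<\infty$ and $\lambda$ has finite support, then $\int y\,dB[\lambda]$ is elementary, with potential $\beta^{-1}\log\int e^{\beta\langle z,y_\theta\rangle}\lambda(d\theta)$. The cell approximation used for (C.5) extends monotonicity to each $\lambda_j$, and dominated convergence extends it to $\lambda$. Lemma B.4 now gives $Y=Y'$ almost surely. If $\beta=\infty$, this says that $B=B'$.

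Let $0<\beta<\infty$. Replace $G(g)$ by $G(g)+t\langle u,g\rangle$, for real $t$ and $u\in H$. By the Cameron–Martin theorem, this preserves null sets. It multiplies $B$ and $B'$ by $e^{\beta t\langle u,y\rangle}$, up to normalization. So, almost surely, the tilted measures are finite and have equal means, for all rational $t$ and all $u$ in a countable dense set.

The Laplace transforms of $\langle u,y\rangle$ under $B$ and $B'$ therefore have the same logarithmic derivative, and so coincide. Thus $y$ has the same law under $B$ and $B'$, and $B=B'$ by (R3). This proves (i). □

PROOF OF COROLLARY 1. By Lemma A.2, choose priors whose expected posteriors $\bar\nu_n$ converge to $N(0,2I^{-1})$ and have bounded second moments. For $\lambda(d\theta)=\exp(-\theta'I\theta/2)\,d\theta$ and $\beta=1$, the measure $B[\lambda]$ is $N(I^{-1}G(s-Ps),I^{-1})$, whose expectation is $N(0,2I^{-1})$. By Theorem 2(a), $d(\nu_n,N(\Delta_n,I^{-1}))\to0$ in probability, and the mean of $\nu_n$ converges in law to $N(0,I^{-1})$. Apply Theorem 1, with $\{\bar\nu_n\}$ as the tight sequence. □
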